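\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\rT}{\mathrm{T}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\wh}{\widehat}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\res}{res}

\title{Parameterization of Stabilizing Coherent Quantum Controllers:\\
A Cayley Transform Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Sichani and
Petersen which parameterizes all stabilizing linear coherent quantum
controllers. As in their work, the plant and controller have proper square
real-rational transfer matrices, and the controlled block of the plant is given
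with a doubly coprime factorization. A Cayley transform reduces physical
realizability to a linear symmetry, after which the commutation, energy and
coupling matrices of a minimal oscillator are read off from Laurent
coefficients. Stability follows from one block matrix identity. The proof does
not use the state-space similarity theorem, Lyapunov equations or the classical
Youla--Ku\v{c}era theorem. A sign misprint in the original constraint on the
Youla--Ku\v{c}era parameter is corrected.
\end{abstract}

\section{Introduction}

In coherent feedback, a quantum plant is controlled by a second quantum system
and no measurement is made. A linear controller of this kind has to be
physically realizable (PR), meaning that its equations are those of an open
quantum harmonic oscillator. James, Nurdin and Petersen \cite{JNP} expressed
this requirement in state-space terms. Shaiju and Petersen \cite{ShP} gave a
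frequency domain criterion under a spectral assumption, which was later removed
by Sichani and Petersen \cite{SP16}.

In classical control, the stabilizing controllers of a plant are indexed by a
stable transfer matrix $Q$, the Youla--Ku\v{c}era parameter
\cite{Ku,YJB,Vid}. Sichani, Petersen and Vladimirov \cite{SPV} used a quadratic
constraint on $Q$ to describe the stabilizing PR controllers which satisfy the
spectral assumption of \cite{ShP}. The main theorem of Sichani and Petersen
\cite[Theorem~8]{SP17} describes all stabilizing PR controllers. Its proof is
brief because it imports two results which contain the work: the PR criterion
\cite[Theorem~1]{SP16} and the classical parameterization
\cite[Theorem~12.17]{ZDG}.

The present paper proves that theorem, including both imported results, from
the definitions and elementary linear algebra. We write the controller as
$K=D(I-JH)(I+JH)^{-1}$, where $J$ is the commutation matrix of the fields. The
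quadratic condition $K(-s)^\rT JK(s)=J$ then becomes $H(-s)^\rT=H(s)$, and the
damping term disappears from the oscillator equations. The symmetry of $H$
makes one bilinear form on polynomials antisymmetric and another symmetric.
These two forms give the commutation relations and the Hamiltonian of the
controller.

The ingredients are known. The Cayley transform is the passage between
scattering and impedance matrices in network theory \cite{AV}, and Gough and
Zhang \cite[Proposition~2.8]{GZ} used it to represent the transfer matrix of a
given stable quantum system. Hamiltonian realization under the symmetry
$H(-s)^\rT=H(s)$ goes back to Brockett and Rahimi \cite{BR}. Our construction is
a reduced form of Fuhrmann's polynomial treatment of that subject \cite{Fu},
and uses Kalman's description of the state space as a quotient of polynomial
inputs \cite{KFA}. The stability argument follows the graph viewpoint of
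\cite{Vid,Qu}. Our contribution is to combine these ideas into a direct proof,
which assumes none of the results just mentioned.

Sections~\ref{sec:not} and~\ref{sec:sys} fix the notation and definitions.
Section~\ref{sec:PR} deals with realizability and Section~\ref{sec:stab} with
stability. Section~\ref{sec:main} deduces the theorem and shows by an example
that one sign in its printed form has to be changed. It also gives a short
proof of the accompanying no-go result for nonconstant plant blocks.
Appendix~\ref{app} reconciles the two usual definitions of internal stability.

The simplest earlier proof known to us is the combination of
\cite{SP17,SP16,ZDG}. There, minimal realizations of the inverse and the
conjugate of $K$ are compared by the state-space similarity theorem, whose
uniqueness clause makes the similarity antisymmetric. The Hamiltonian is
extracted from a Lyapunov equation, the commutation matrix is normalized by a
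spectral decomposition, and the converse needs a separate resolvent
computation. The stability part uses a coprime factorization of the controller
and a stability test for coprime factors. The proof below uses none of this
machinery. Its most advanced tool is the existence of a symplectic basis.

\section{Notation}\label{sec:not}

Matrices are real, transfer matrices are real-rational, and equalities between
the latter are identities of rational functions. We write
$\Gamma^\sim(s):=\Gamma(-s)^\rT$. A transfer matrix is \emph{stable}, or belongs
to $\RH$, if it is proper and has no poles in $\mathrm{Re}\,s\geq0$. A
realization $\Gamma(s)=D+C(sI-A)^{-1}B$ is \emph{minimal} if the order of $A$ is
least possible; order zero is allowed. The coefficient of $s^{-1}$ in the
expansion of $f$ at infinity is denoted by $\res f$, so that
$\res f^\sim=-\res f$ for scalar $f$.

The field dimension $\mu$ is even, $\mathrm{O}(\mu)$ is the orthogonal group, and
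\[
  \mathsf{J}:=\mat{0&1\\-1&0},\qquad J:=I_{\mu/2}\otimes\mathsf{J},
  \qquad J^\rT=J^{-1}=-J.
\]
We call $\Gamma$ \emph{$(J,J)$-unitary} if $\Gamma^\sim J\Gamma=J$.

A nondegenerate antisymmetric form $\omega$ on an $n$-dimensional real space has
the matrix $I_{n/2}\otimes\mathsf{J}$ in some basis: choose $e,f$ with
$\omega(e,f)=1$, pass to the $\omega$-orthogonal complement of their span, and
repeat. Hence $n$ is even, and every nonsingular antisymmetric matrix of order
$n$ represents $\omega$ in a suitable basis.

\section{Linear Quantum Systems and Their Interconnection}\label{sec:sys}

An open quantum harmonic oscillator is specified by a nonsingular antisymmetric
commutation matrix $\Theta$, a symmetric energy matrix $R$, a coupling matrix
$M_0$, and a feedthrough matrix $D$ with
\begin{equation}\label{D}
  D^\rT D=I,\qquad D^\rT JD=J.
\end{equation}
Its quantum stochastic differential equations have the state-space matrices
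\begin{equation}\label{osc}
  A=2\Theta R-\tfrac12BJB^\rT\Theta^{-1},\qquad
  B=2\Theta M_0^\rT,\qquad
  C=-DJB^\rT\Theta^{-1}.
\end{equation}
Since $M_0$ is arbitrary, so is $B$.

\begin{defn}[\cite{SP16,SP17}]
A transfer matrix is \emph{physically realizable} if it has a minimal
realization of the form \eqref{D}, \eqref{osc}.
\end{defn}

A \emph{controller} is a proper $\mu\times\mu$ transfer matrix $K$. It is
connected in feedback with the proper $\mu\times\mu$ block $P_{22}$ of a plant
$P=\left[\begin{smallmatrix}P_{11}&P_{12}\\P_{21}&P_{22}\end{smallmatrix}\right]$.

\begin{defn}\label{def:stab}
The controller $K$ is \emph{stabilizing} if the following inverse exists and is
stable:
\[
  T:=\mat{I&-K\\-P_{22}&I}^{-1}.
\]
\end{defn}

If the plant is stabilizable and detectable through the channel $P_{22}$, as in
\cite[Section~6]{SP17}, this is equivalent to well-posedness and asymptotic
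stability of the whole closed loop; see Appendix~\ref{app}.

\section{Physical Realizability in the Frequency Domain}\label{sec:PR}

We first prove the criterion of \cite{SP16}.

\begin{lem}\label{lem:PR}
A controller $K$ is PR if and only if $K^\sim JK=J$ and
$K(\infty)\in\mathrm{O}(\mu)$. In that case, $\Theta$ can be any nonsingular
antisymmetric matrix of the minimal order.
\end{lem}

\begin{proof}
\emph{Step 1: the Cayley transform.} Both sides of the equivalence imply
\eqref{D} for $D:=K(\infty)$, so we assume \eqref{D}. The equation
$I+JH=2(I+D^{-1}K)^{-1}$ defines a strictly proper $H$, and is equivalent to
\begin{equation}\label{cayley}
  K=D(I-JH)(I+JH)^{-1}=D-2DJH(I+JH)^{-1}.
\end{equation}
Then $K^\sim JK=J$ if and only if $H^\sim=H$, because
\begin{align*}
  (I+JH)^\sim(K^\sim JK-J)(I+JH)
  &=(J-H^\sim)(I-JH)-(J+H^\sim)(I+JH)\\
  &=2(H-H^\sim).
\end{align*}
Moreover, for constant matrices $F,B,E$,
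\[
  H=E(sI-F)^{-1}B\quad\Longleftrightarrow\quad
  K=D-2DJE\,(sI-F+BJE)^{-1}B.
\]
The forward implication follows from \eqref{cayley} and
$(sI-F+BJE)(sI-F)^{-1}B=B(I+JH)$. The reverse one follows because $K$ determines
$H$. Thus the invertible substitution $A=F-BJE$, $C=-2DJE$ matches the
realizations of $H$ with those of $K$, preserving their order. Comparing with
\eqref{osc}, we see that $K$ is PR if and only if $H$ has a minimal realization
with
\begin{equation}\label{ham}
  F=Z^{-1}R,\qquad E=B^\rT Z,\qquad
  \text{where } R=R^\rT,\quad Z:=(2\Theta)^{-1}=-Z^\rT.
\end{equation}
Such a realization gives $H=E(R-sZ)^{-1}E^\rT=H^\sim$, which proves necessity.

\emph{Step 2: the oscillator.} Conversely, let $H=H^\sim$, and expand
$H=\sum_{k\geq0}H_ks^{-k-1}$. For polynomials $u=\sum u_js^j$ and
$v=\sum v_ks^k$ in $\mR^\mu[s]$, put
\begin{equation}\label{form}
  \omega(u,v):=\res(u^\sim Hv)=\sum_{j,k}(-1)^ju_j^\rT H_{j+k}v_k.
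\end{equation}
Since $(u^\sim Hv)^\sim=v^\sim Hu$ and $(su)^\sim=-su^\sim$, we have
\begin{equation}\label{sym}
  \omega(u,v)=-\omega(v,u),\qquad
  \omega(u,sv)=-\omega(su,v)=\omega(v,su).
\end{equation}
The kernel $\mathcal N:=\{v:\omega(\cdot,v)=0\}$ is invariant under
multiplication by $s$, by \eqref{sym}. It has finite codimension $n$, since it
contains $p\,\mR^\mu[s]$ for a common denominator $p$ of the entries of $H$. On
$\mR^\mu[s]/\mathcal N$, the form $\omega$ is antisymmetric and nondegenerate.
Given $\Theta$ of order $n$, choose a basis of this quotient in which $\omega$
has the matrix $Z=(2\Theta)^{-1}$.

Let $F$ be the matrix of multiplication by $s$, and let $B$ send a constant
vector to its class. Then $R:=ZF$ is the matrix of the form $\omega(u,sv)$, which
is symmetric by \eqref{sym}. For constant $u,v$ and all $k\geq0$,
\[
  u^\rT B^\rT ZF^kBv=\omega(u,s^kv)=u^\rT H_kv.
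\]
Hence $H=B^\rT Z(sI-F)^{-1}B$, which is a realization of the form \eqref{ham}.

It is minimal. Indeed, any realization $(F_1,B_1,E_1)$ of order $n_1$ has
$H_{j+k}=E_1F_1^jF_1^kB_1$. By \eqref{form}, $\mathcal N$ then contains the kernel
of the linear map $v\mapsto\sum_kF_1^kB_1v_k\in\mR^{n_1}$, so $n\leq n_1$.
\end{proof}

The construction is explicit. If the columns of a polynomial matrix $\Psi$
represent the chosen basis, then
\[
  (2\Theta)^{-1}=\res(\Psi^\sim H\Psi),\qquad
  R=\res(s\Psi^\sim H\Psi),\qquad
  M_0^\rT=\res(\Psi^\sim H).
\]
For instance, the cavity $K=\frac{s-1}{s+1}I_2$ has $H=-J/s$, and
$\Psi=I_2/\sqrt2$ gives $\Theta=J$, $R=0$, $M_0=J/\sqrt2$.

\section{Parameterization of Stabilizing Controllers}\label{sec:stab}

As in \cite{SP17}, suppose that $P_{22}$ has a doubly coprime factorization, that
is,
\begin{equation}\label{bez}
  P_{22}=NM^{-1}=\wh M^{-1}\wh N,\qquad
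  W:=\mat{M&U\\N&V},\qquad
  W^{-1}=\mat{\wh V&-\wh U\\-\wh N&\wh M},
\end{equation}
where all eight blocks are stable. The next lemma is the classical
parameterization.

\begin{lem}\label{lem:YK}
Under \eqref{bez}, the formula
\begin{equation}\label{K}
  K=(U+MQ)(V+NQ)^{-1}
\end{equation}
is a bijection from $\{Q\in\RH:\det(V+NQ)(\infty)\neq0\}$ onto the set of
stabilizing controllers.
\end{lem}

\begin{proof}
Consider the following equation in square rational matrices $K,Y,Q$:
\begin{equation}\label{graph}
  \mat{K\\I}Y=W\mat{Q\\I}.
\end{equation}
As it stands, it says that $Y=V+NQ$ and $KY=U+MQ$. Multiplied by $W^{-1}$, it says
that
\begin{equation}\label{inv}
  Q=(\wh VK-\wh U)Y,\qquad Y^{-1}=\wh M-\wh NK=\wh M(I-P_{22}K).
\end{equation}
So \eqref{K} is a bijection from the rational $Q$ with $V+NQ$ invertible onto the
rational $K$ with $I-P_{22}K$ invertible. The latter are the $K$ for which $T$
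exists. Block inversion, followed by \eqref{inv} and \eqref{graph}, gives
\[
  T-\mat{I&0\\0&0}
  =\mat{K\\I}(I-P_{22}K)^{-1}\mat{P_{22}&I}
  =W\mat{Q\\I}\mat{\wh N&\wh M}.
\]
The outer factors on the right are stable. The first has a stable inverse, and
the last has the stable right inverse
$\left[\begin{smallmatrix}-U\\V\end{smallmatrix}\right]$. Hence $T$ is stable if
and only if $Q$ is. For stable $Q$, \eqref{K} and \eqref{inv} show that $K$ is
proper if and only if $Y^{-1}$ is, that is, if and only if $\det Y(\infty)\neq0$.
\end{proof}

The two other expressions for $K$ in \cite{SP17} define the same map.
Multiplying \eqref{graph} by $\mat{I&-Q}W^{-1}$ gives
$(\wh V+Q\wh N)K=\wh U+Q\wh M$. By \eqref{bez}, it follows that
$(\wh V+Q\wh N)(M-KN)=I$, and so
\[
  K=(\wh V+Q\wh N)^{-1}(\wh U+Q\wh M).
\]
The linear fractional expression is defined when $V$ and $\wh V$ are invertible.
In that case, \eqref{inv} and $\wh VU=\wh UV$ give it as
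$K=UV^{-1}+\wh V^{-1}Q(I+V^{-1}NQ)^{-1}V^{-1}$.

\section{The Quantum Youla--Ku\v{c}era Parameterization}\label{sec:main}

With the coefficients
\[
  \Phi:=U^\sim JU-V^\sim JV,\qquad
  \Lambda:=M^\sim JU-N^\sim JV,\qquad
  \Pi:=M^\sim JM-N^\sim JN
\]
of \cite{SP17}, the constraint on the parameter is
\begin{equation}\label{quad}
  \Phi+Q^\sim\Lambda-\Lambda^\sim Q+Q^\sim\Pi Q=0.
\end{equation}
The following statement comprises Theorems~7 and~8 of \cite{SP17}, with the sign
correction explained after the proof.

\begin{thm}\label{thm:main}
Let $P_{22}$ have the factorization \eqref{bez}. Then \eqref{K} is a bijection
from
\[
  \mathcal Q:=\{Q\in\RH:\ \det(V+NQ)(\infty)\neq0
  \text{ and \eqref{quad} holds}\}
\]
onto the set of all stabilizing $(J,J)$-unitary controllers, and from
\[
  \wh{\mathcal Q}:=\{Q\in\mathcal Q:\ K(\infty)\in\mathrm{O}(\mu)\}
\]
onto the set of all stabilizing PR controllers.
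\end{thm}

\begin{proof}
Let $Q$ and $K$ correspond as in Lemma~\ref{lem:YK}, and put $Y=V+NQ$. Since
$J^\rT=-J$, we have $U^\sim JM-V^\sim JN=-\Lambda^\sim$. Therefore
\begin{align*}
  Y^\sim(K^\sim JK-J)Y
  &=(U+MQ)^\sim J(U+MQ)-(V+NQ)^\sim J(V+NQ)\\
  &=\Phi+Q^\sim\Lambda-\Lambda^\sim Q+Q^\sim\Pi Q.
\end{align*}
As $Y$ is invertible, this proves the first assertion. The second follows from
Lemma~\ref{lem:PR}.
\end{proof}

In \cite[Lemma~6]{SP17}, the constraint is printed with $+\Lambda^\sim Q$. That
sign is right in \cite{SPV}, where $J$ is Hermitian, and it is also right here if
$J$ is replaced by $iJ$ in $\Phi,\Lambda,\Pi$. The expanded equation in the proof
of \cite[Lemma~6]{SP17} agrees with \eqref{quad}, so Theorem~\ref{thm:main} is
the intended statement. The printed version fails in the following example.

\begin{exmp}
Let $\mu=2$, $g=\frac{s-1}{s+1}$ and
$P=\left[\begin{smallmatrix}0&gI\\I&0\end{smallmatrix}\right]$. This plant is
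stable, and it is PR by Lemma~\ref{lem:PR} applied in dimension four. Since
$P_{22}=0$, we can take $N=\wh N=0$ and the other six blocks in \eqref{bez} equal
to $I$. Then $\Phi=0$ and $\Lambda=\Pi=J$. The stabilizing PR controller $K=gI$
has the parameter $Q=(g-1)I$, which satisfies \eqref{quad}. However,
\[
  \Phi+Q^\sim\Lambda+\Lambda^\sim Q+Q^\sim\Pi Q=\frac{4}{s+1}J\neq0.
\]
\end{exmp}

The no-go result \cite[Lemma~10]{SP17} is not needed for
Theorem~\ref{thm:main}, but it too has a short frequency domain proof. Constant
blocks have to be excluded, since $K=-I$ stabilizes $P_{22}=I$.

\begin{lem}
If $P_{22}$ is $(J,J)$-unitary and nonconstant, then no $(J,J)$-unitary
controller, and hence no PR controller, is stabilizing.
\end{lem}

\begin{proof}
Suppose that $K$ is $(J,J)$-unitary and stabilizing. Put
$L:=\left[\begin{smallmatrix}0&K\\P_{22}&0\end{smallmatrix}\right]$ and
$\mathbf J:=I_2\otimes J$. From $L^\sim\mathbf JL=\mathbf J$ and $T-I=LT$ we get
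$(T-I)^\sim\mathbf J(T-I)=T^\sim\mathbf JT$, that is,
$\mathbf JT=\mathbf J-T^\sim\mathbf J$. The left side is proper and has no poles
in $\mathrm{Re}\,s\geq0$, and the right side has none in $\mathrm{Re}\,s\leq0$.
Hence $T$ is constant, and so is $L=I-T^{-1}$, a contradiction.
\end{proof}

\section{Conclusion}

For a plant block with a doubly coprime factorization, the description of all
stabilizing PR controllers follows from two changes of variable. The change
from $K$ to $Q$ turns closed-loop stability into stability of $Q$. For an
orthogonal symplectic feedthrough, the change from $K$ to $H$ turns physical
realizability into $H=H^\sim$. The oscillator obtained in this way is minimal and
has any prescribed commutation matrix of that order, whatever the location and
multiplicity of the poles of the controller.

\appendix
\section{Internal Stability in the State Space}\label{app}

The following standard fact \cite{ZDG} is needed only to read
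Theorem~\ref{thm:main} in state-space terms, and we include a proof. It is applied
to the realization of $P_{22}$ inherited from $P$, so that the state matrix below
is that of the whole closed loop. A minimal realization of $K$ is controllable
and observable, and therefore meets the hypothesis.

\begin{lem}
Let $P_{22}$ and $K$ be given by stabilizable and detectable realizations. Then
$K$ is stabilizing in the sense of Definition~\ref{def:stab} if and only if the
closed loop is well posed and its state matrix is Hurwitz.
\end{lem}

\begin{proof}
Placing the two realizations side by side gives a stabilizable and detectable
realization $(a,b,c,d)$ of
$L=\left[\begin{smallmatrix}0&K\\P_{22}&0\end{smallmatrix}\right]$. The matrix
$T=(I-L)^{-1}$ exists and is proper exactly when $\Delta:=(I-d)^{-1}$ exists, which
is well-posedness. The closed-loop state matrix is then $\mathbf A:=a+b\Delta c$,
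and
\[
  T=\Delta+\Delta\,c\rho b\,\Delta,\qquad \rho:=(sI-\mathbf A)^{-1}.
\]
If $\mathbf A$ is Hurwitz, then $T$ is stable. Conversely, let $T$, and hence
$c\rho b$, be stable. Choose $f_0,\ell_0$ with $a+bf_0$ and $a+\ell_0c$ Hurwitz,
and put $f:=f_0-\Delta c$ and $\ell:=\ell_0-b\Delta$. The identities
\[
  \rho b=(sI-a-\ell_0c)^{-1}(b-\ell\,c\rho b),\qquad
  \rho=(I-\rho bf)(sI-a-bf_0)^{-1}
\]
show in turn that $\rho b$ and $\rho$ are stable. Hence $\mathbf A$ is Hurwitz.
\end{proof}

\end{document}
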